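# Spanning Tree Packing and the Duality Gap of Max-Min Spectrum Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that K users share a band divided into N tones and maximize their minimum rate, either under an FDMA constraint or with all crosstalk coefficients at least a constant larger than 1/2. We ask how fast the Lagrangian duality gap vanishes for one fixed, typical smooth channel. We draw the noise spectra from a nondegenerate real analytic random model, and assume that the continuous optimum fills the band and that the spectral mask is inactive. The continuous optimum then cuts the band into finitely many intervals. Form a multigraph on the users with one edge for each boundary between intervals, and let τ be its strength, that is, its fractional spanning tree packing number. We prove that the duality gap has exact order $N^{-2\tau/(\tau+1)}$ in probability. Almost surely, up to logarithmic factors, this is an upper bound for all large N and a lower bound for a set of N of density one. Frequency selectivity therefore makes the gap vanish faster than 1/N whenever the graph has no bridge. Given the continuous optimum, lattice reduction finds an allocation that attains this order, whereas reassigning a bounded number of tones loses order 1/N.

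**Keywords:** Spectrum management, duality gap, max-min fairness, graph strength, Diophantine approximation

## I. Introduction

In a multicarrier system, the power spectrum of each user is constant on each of N tones. Choosing these spectra optimally is a nonconvex problem, and it is usually approached through its Lagrangian dual. The duality gap measures how much the dual value overstates what the users can achieve. In this paper we fix the physical channel, let N grow, and ask which feature of the channel sets the rate at which the gap vanishes. For the min-rate utility, in the setting described below, the answer is a connectivity parameter of the order in which the users appear along the frequency axis.

### Existing work

Yu and Lui [1] observed that the gap disappears as the tones become narrow. Luo and Zhang [2] proved this by means of Lyapunov's convexity theorem, and showed that the discrete problem is NP-hard. In [3] they bounded the gap by $O(1/\sqrt N)$ for Lipschitz channels and by $O(1/N)$ for flat channels. They left open whether frequency selectivity really slows the convergence, and suspected that it does not.

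For a fixed number of users, bounds of order 1/N come from the Shapley–Folkman lemma, following Aubin and Ekeland [4]. Bi and Tang [5] refined this method and applied it to sum-rate spectrum management. Faster rates are known in two other settings. When a smooth function of an average is optimized without coupling constraints, the gap is $O(1/N^2)$ [6], [7]. For binary programs with independent random columns, the integrality gap is $O(\log^2N/N^2)$ in our normalization [8], [9]. Neither result applies here, because the min-rate utility is not smooth and neighboring tones of a smooth channel are almost identical. To our knowledge, the true rate for such channels has not been determined.

We use several ideas from elsewhere. Reducing an integer program to a lattice problem near its relaxed optimum goes back to Gomory [10]. Aka, Breuillard, Rosenzweig and de Saxcé [11] showed that Diophantine exponents in structured families of matrices are given by extremal ratios of dimension to rank. The exponent in our Proposition 2 is of this kind. We prove it directly, since we need an inhomogeneous estimate with no loss in the exponent. Hayashi and Luo [12] and Zhao and Pottie [13] showed that FDMA is optimal under strong interference, and our Lemma 1 makes an inequality from [13] quantitative.

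### Summary of contributions

Our results concern the min-rate utility under FDMA or strong interference, when the continuous optimum fills the band and the mask is inactive.

1) For every instance whose optimal band plan is nondegenerate, the duality gap is comparable, up to $O(N^{-2})$, to an explicit lattice approximation problem. The dimension of this problem is the number of band edges (Theorem 2).

2) For random analytic channels, the band plan is almost surely nondegenerate, and the gap has order $N^{-2\tau/(\tau+1)}$ in probability, where τ is the strength of the plan (Theorem 1). The exponent is a rational number in $[1,2)$. For two users it takes the values $1, 4/3, 3/2, 8/5,\dots$ as the number of band edges grows.

3) Given the continuous optimum, lattice reduction attains this order (Theorem 3). If $\tau>1$, attaining it requires reassigning about $N^{1/(\tau+1)}$ tones (Theorem 4).

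### Discussions

The exponent has a simple informal explanation. Rounding the band edges to the grid unbalances the rates by about 1/N, and the min-rate utility pays for this in full. Moving an edge by m tones costs only about $m^2/N^2$ in the Lagrangian. Different edges transfer rate in incommensurable units, so a combination of large moves can nearly cancel the imbalance.

Now split the users into p groups, with e band edges between different groups. There are about $m^e$ combinations of moves at these edges. They must cover a region of diameter $m/N$ in dimension $p-1$, which leaves an imbalance of about $m^{1-e/(p-1)}/N$. The worst split minimizes $e/(p-1)$, and this minimum is τ. The two losses are equal when $m=N^{1/(\tau+1)}$.

## II. Primal and Dual Formulations

Let $\Omega=[0,1]$ and $K\ge2$. An instance consists of positive noise spectra $\sigma_k\in C^2(\Omega)$, budgets $P_k>0$, a mask $S_{\max}$ and crosstalk coefficients $\alpha_{ki}(f)$. A power vector s at frequency f gives user k the rate

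$$R_k(s,f)=\log\Big(1+\frac{s_k}{\sigma_k(f)+\sum_{i\ne k}\alpha_{ki}(f)s_i}\Big).$$

The power vector is restricted to a set $\mathcal S$. All results hold in each of the following two models.

- *FDMA:* $\mathcal S$ consists of the vectors in $[0,S_{\max}]^K$ with at most one nonzero entry. Crosstalk plays no role.
- *Strong interference:* $\mathcal S=[0,S_{\max}]^K$, and $\alpha_{ki}(f)\ge\alpha$ for a constant $\alpha>1/2$.

As in [3], write $u_k(s)=\frac1N\sum_{n=1}^NR_k(s^n,n/N)$. The discretized problem is

$$P_N^*=\max\Big\{\min_ku_k(s)\ :\ s^n\in\mathcal S,\ \ \frac1N\sum_{n=1}^N s_k^n\le P_k\ \text{ for all }k\Big\}.$$

Its Lagrangian dual is

$$D_N^*=\min_{\lambda,\mu}\Big\{\mu^TP+\frac1N\sum_{n=1}^N\max_{s\in\mathcal S}\sum_k\big[\lambda_kR_k(s,n/N)-\mu_ks_k\big]\Big\}.$$

Here and below, the multipliers satisfy $\lambda,\mu\ge0$ and $\sum_k\lambda_k=1$. The duality gap is $\Delta_N=D_N^*-P_N^*$.

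### A. The band plan

The continuous FDMA problem without a mask has the convex dual function

$$\mathcal D(\lambda,\mu)=\mu^TP+\int_\Omega\phi(f)\,df,\qquad \phi=\max_k\phi_k,\qquad \phi_k(f)=\sup_{s\ge0}\Big\{\lambda_k\log\Big(1+\frac{s}{\sigma_k(f)}\Big)-\mu_ks\Big\}.$$

For positive multipliers, let $w_k=\lambda_k/\mu_k$ be the water level of user k. Where $\sigma_k<w_k$, the supremum is attained at $s=w_k-\sigma_k$, and

$$\phi_k=\lambda_k\Psi\big(\log(w_k/\sigma_k)\big),\qquad \Psi(t)=t-1+e^{-t}.\tag{1}$$

Elsewhere $\phi_k=0$.

We call an instance **admissible** if $\mathcal D$ has a minimizer with all $\lambda_k,\mu_k>0$, with $\phi>0$ on Ω, and with $w_k-\sigma_k(f)<S_{\max}$ for all k and f. Thus the whole band is used and the mask is inactive.

We call an admissible instance **regular** if, at such a minimizer, there are points $0=f_0<f_1<\dots<f_{J+1}=1$ and users $a_0,\dots,a_J$, with $a_{j-1}\ne a_j$, such that:

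1) $a_j$ is the only maximizer of $k\mapsto\phi_k(f)$ for $f_j<f<f_{j+1}$;
2) $a_0$ is the only maximizer at 0, and $a_J$ is the only maximizer at 1;
3) for $1\le j\le J$, the maximizers at $f_j$ are exactly $a_{j-1}$ and $a_j$, and $\phi_{a_{j-1}}'(f_j)\ne\phi_{a_j}'(f_j)$.

The sequence $a=(a_0,\dots,a_J)$ is the **band plan**, and $\mathbf f=(f_1,\dots,f_J)$ is the vector of band edges. Let $B_k$ be the union of the intervals $[f_j,f_{j+1}]$ with $a_j=k$.

Whenever there are only finitely many ties, $\mathcal D$ is differentiable at the minimizer. Stationarity then reads

$$\int_{B_k}(w_k-\sigma_k)\,df=P_k,\qquad \int_{B_k}\log\frac{w_k}{\sigma_k}\,df=v,\qquad k=1,\dots,K,\tag{2}$$

where $v=\min\mathcal D$. In particular, every user appears in the plan. Giving user k the power $w_k-\sigma_k$ on $B_k$ solves the continuous problem (for strong interference, this uses Lemma 1 below).

**Proposition 1.**

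(a) *If $P_k>\max\sigma_k-\min\sigma_k$ for all k, then the instance is admissible for all sufficiently large $S_{\max}$.*

(b) *In a regular instance, the minimizer of $\mathcal D$ is unique, and hence so is the band plan.*

(c) *Let a be any sequence that contains every user and has distinct consecutive entries. For suitable P and $S_{\max}$, a nonempty open set of noise spectra in $C^2$ gives regular instances with plan a.*

The proof is in Appendix D.

Let G be the multigraph on the users with one edge $\{a_{j-1},a_j\}$ for each $j=1,\dots,J$. It is connected. For a partition Π of the users, let $e(\Pi)$ count the edges joining different classes. Define

$$\tau=\min_{|\Pi|\ge2}\frac{e(\Pi)}{|\Pi|-1},\qquad \gamma=\frac{2\tau}{\tau+1}.$$

The number $\tau\ge1$ is the **strength** of G. It equals the largest total weight of a fractional packing of spanning trees, and it is computable in polynomial time [14].

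We have $\tau=1$ exactly when G has a bridge. This means that there is a band edge such that no user transmits on both sides of it. For two users, $\tau=J$. The following three plans all have $K=3$ and $J=6$.

| Band plan | τ | γ |
|---|---|---|
| 1, 2, 1, 2, 1, 2, 3 | 1 | 1 |
| 1, 2, 1, 2, 1, 3, 1 | 2 | 4/3 |
| 1, 2, 3, 1, 2, 3, 1 | 3 | 3/2 |

### B. Random channels

Fix the budgets, the mask and the crosstalk. A **random analytic channel** is a random vector of noise spectra of the form

$$h:=(\log\sigma_1,\dots,\log\sigma_K)=\psi_0+\sum_{i\ge1}\xi_i\psi_i .$$

We require that:

- the fixed functions $\psi_i$ lie in $C^2(\Omega;\mathbb R^K)$, and $\psi_1,\psi_2,\dots$ span a dense subspace;
- the real random variables $\xi_i$ are independent, and each has a density;
- almost surely, the series converges in $C^2$ and its sum is real analytic on Ω.

*Example.* Let the $\log\sigma_k$ be independent Gaussian processes with analytic means and covariance $\exp(-(f-f')^2/2b^2)$. Their centered parts have expansions $e^{-f^2/2b^2}\sum_{i\ge0}\xi_{ki}(f/b)^i/\sqrt{i!}$ with independent standard normal coefficients, so the requirements hold. This model has full support in $C^2$. By Proposition 1(c), every plan occurs with positive probability for suitable P and $S_{\max}$.

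## III. Duality Analysis

**Theorem 1.** *Consider a random analytic channel, under FDMA or strong interference. Let $\mathcal A$ be the event that the instance is admissible.*

(a) *Almost surely on $\mathcal A$, the instance is regular, so τ and γ are defined.*

(b) *Almost surely on $\mathcal A$,*

$$\Delta_N\le N^{-\gamma}(\log N)^2\quad\text{for all large }N,$$

$$\Delta_N\ge N^{-\gamma}(\log N)^{-2}\quad\text{for all }N\text{ outside a set of density zero.}$$

(c) *The gap has exact order $N^{-\gamma}$ in probability:*

$$\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \Pr\big(\mathcal A\text{ holds and }N^{\gamma}\Delta_N\notin[1/t,\,t]\big)=0 .$$

The proof has three parts: a deterministic reduction to a lattice problem, a measure estimate for that problem, and the fact that its parameters are generic.

For a regular instance, put $c_j=\phi(f_j)>0$ for $0\le j\le J+1$. Let $\mathbf e_k$ be the kth unit vector of $\mathbb R^K$. Let A be the $K\times J$ matrix with columns

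$$A_j=c_j(\mathbf e_{a_{j-1}}-\mathbf e_{a_j}),\qquad j=1,\dots,J.$$

Since G is connected, the range of A consists of all vectors whose entries sum to zero. One such vector is

$$\beta=c_{J+1}(\mathbf e_{a_J}-\lambda)-c_0(\mathbf e_{a_0}-\lambda).$$

Write $A^+$ for the pseudoinverse, $\mathbf 1$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Define

$$x_N=N\mathbf f-\tfrac12(\mathbf 1+A^+\beta),\qquad \Theta_N(z)=\frac{\|A(z-x_N)\|}{N}+\frac{\|z-x_N\|^2}{N^2},\qquad \Lambda_N=\min_{z\in\mathbb Z^J}\Theta_N(z).$$

**Theorem 2.** *For every regular instance there is a constant C such that, for all large N,*

$$C^{-1}\big(\Lambda_N+N^{-2}\big)\le\Delta_N+N^{-2}\le C\big(\Lambda_N+N^{-2}\big).$$

The proof is in Appendix A. Rounding $x_N$ shows that $\Lambda_N=O(1/N)$, so every regular instance has gap $O(1/N)$.

Call $x\in\mathbb R^J$ **$(m,\epsilon)$-reachable** if some $z\in\mathbb Z^J$ satisfies $\|z-x\|\le m$ and $\|A(z-x)\|\le\epsilon$.

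**Proposition 2.** *Fix a plan of strength τ and a number $L>1$. There is a constant C with the following properties.*

(a) *For $m\ge1$ and $0<\epsilon\le m$, the set of $(c_1,\dots,c_J)\in[1/L,L]^J$ for which some x is not $(m,\epsilon)$-reachable has measure at most $C/(\epsilon m^{\tau-1})$.*

(b) *For all $m,\epsilon>0$ and all $(c_1,\dots,c_J)\in[1/L,L]^J$, the $(m,\epsilon)$-reachable points of $[0,1)^J$ have measure at most $C\epsilon m^{\tau-1}$.*

**Proposition 3.** *A random analytic channel is almost surely regular on $\mathcal A$. On the event that it is regular with a given plan, the vector $\omega=(\lambda,\mathbf f,c_0,\dots,c_{J+1})$ has a law that is absolutely continuous with respect to Lebesgue measure. Here λ ranges over the simplex.*

These propositions are proved in Appendices B and C.

**Proof of Theorem 1.** Part (a) is contained in Proposition 3. There are countably many plans, so fix one.

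The formula for $\Lambda_N$ makes sense for every ω with λ in the simplex, $\mathbf f\in[0,1]^J$ and $c\in[1/L,L]^{J+2}$. Let Leb be Lebesgue measure on this region. For $t>0$, set

$$m=t^{1/2}N^{1/(\tau+1)},\qquad \epsilon=m^2/N.$$

Then

$$\frac\epsilon N=\frac{m^2}{N^2}=tN^{-\gamma},\qquad \epsilon m^{\tau-1}=t^{(\tau+1)/2}.$$

Suppose $1\le t\le N$, so that $m\ge1$ and $\epsilon\le m$. If every point is $(m,\epsilon)$-reachable, then $\Lambda_{N'}\le2tN^{-\gamma}\le8t(N')^{-\gamma}$ for all $N\le N'<2N$. Proposition 2(a) gives

$$\mathrm{Leb}\{\Lambda_{N'}>8t(N')^{-\gamma}\text{ for some }N'\in[N,2N)\}\le C/t.\tag{3}$$

Conversely, if $\Lambda_N\le N^{-\gamma}/t$, then $x_N$ is reachable for the pair $(m,\epsilon)$ that corresponds to $1/t$. For fixed λ and c and uniform $\mathbf f$, the point $x_N$ is uniform modulo $\mathbb Z^J$. Proposition 2(b) gives, for $t\ge1$,

$$\mathrm{Leb}\{\Lambda_N\le N^{-\gamma}/t\}\le C/t.\tag{4}$$

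Apply (3) with $N=2^i$ and $t=i^{3/2}$. By the Borel–Cantelli lemma, $\Lambda_N=O(N^{-\gamma}(\log N)^{3/2})$ for almost every ω.

Next, let $\rho_i(\omega)$ be the fraction of $N\in[2^i,2^{i+1})$ with $\Lambda_N\le i^{-3/2}N^{-\gamma}$. By (4), $\sum_i\int\rho_i\,d\omega<\infty$. Hence $\rho_i\to0$ almost everywhere, and these N form a set of density zero.

Since L is arbitrary, Proposition 3 turns both conclusions into almost sure statements. Theorem 2 and the inequality $\gamma<2$ now give (b).

For (c), discard an event of arbitrarily small probability. We may then assume that the plan belongs to a finite list, that L is fixed, and that the constant and the threshold for N in Theorem 2 are bounded. A finite absolutely continuous measure is uniformly small on sets of small Lebesgue measure. Thus (3), (4) and Theorem 2 give (c). ∎

The exceptional set in part (b) cannot be removed in general. If $K=2$ and $J=1$, then $f_1$ is almost surely irrational. Chebyshev's theorem [15] gives infinitely many N with $\operatorname{dist}(x_N,\mathbb Z)<3/N$. For these N the gap is $O(N^{-2})$, although $\gamma=1$.

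### Comparison with flat channels

For a flat FDMA channel with an inactive mask, the rate 1/N can never be improved. A share ϑ of the band gives user k the rate

$$r_k(\vartheta)=\vartheta\log\big(1+P_k/(\vartheta\sigma_k)\big),$$

which is concave and strictly increasing. Let $\vartheta_1,\dots,\vartheta_K$ sum to one and equalize these rates at v. Then $D_N^*\ge v$ by weak duality.

In any assignment of tones, some user k receives at most $N\vartheta_k-\operatorname{dist}(N\vartheta_1,\mathbb Z)/K$ tones. Hence $\Delta_N\ge\kappa\operatorname{dist}(N\vartheta_1,\mathbb Z)/N$ for some $\kappa>0$. Since $0<\vartheta_1<1$, this has order 1/N for a positive proportion of N. Theorem 1 shows that a typical selective channel does strictly better whenever its graph has no bridge.

## IV. Attaining the Gap by Lattice Reduction

Let $z\in\mathbb Z^J$ be close to $N\mathbf f$, and put $z_0=0$ and $z_{J+1}=N$. Define a tone assignment by

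$$\pi^z(n)=a_j\quad\text{for }z_j<n\le z_{j+1}.$$

Let $s^z$ be the FDMA allocation in which user k uses power $t_k(w_k-\sigma_k(n/N))$ on its tones, with $t_k$ chosen to meet its budget exactly. For $z^0=\lfloor N\mathbf f\rfloor$, the assignment $\pi^0=\pi^{z^0}$ is the continuous band plan read at the tones.

### A. The algorithm

Babai's nearest plane method [16] takes a rational lattice of rank J and a target in its span. In polynomial time, it returns a lattice point whose distance to the target is within a factor $2^{J/2}$ of the minimum.

**Algorithm 1**

**Step 0.** From the continuous optimum, form A and $x_N$. Round their entries to rationals with $O(\log N)$ bits and error at most $N^{-2}$.

**Step 1.** For each power of two m with $1\le m\le N$, apply Babai's method to $\mathbb Z^J$, with target $x_N$ and squared norm

$$Q_m(x)=\|x\|^2/m^2+N^2\|Ax\|^2/m^4.$$

**Step 2.** Among the resulting points, choose z with the smallest $\Theta_N(z)$. Return $s^z$.

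**Theorem 3.** *For every regular instance and all large N, Algorithm 1 returns a feasible FDMA allocation with*

$$D_N^*-\min_ku_k(s^z)\le C(\Delta_N+N^{-2}),$$

*where C depends only on the instance. Given the continuous optimum, it uses $O(N)$ arithmetic operations and $O(\log N)$ calls of Babai's method in dimension J.*

**Proof.** First ignore the rounding. Let $m\ge1$ be the least power of two with $m^2/N^2\ge\Lambda_N$. Then $m=O(\sqrt N)$ and $m^2/N^2\le4\Lambda_N+N^{-2}$.

A minimizer $z^*$ of $\Theta_N$ satisfies $Q_m(z^*-x_N)\le2$. Step 1 therefore finds z with $Q_m(z-x_N)\le2^{J+1}$, and hence $\Theta_N(z)\le2^{J+2}m^2/N^2$.

The same argument applies to the rounded data. The minimizers and the selected point lie within $O(\sqrt N)$ of $x_N$, where rounding changes $\Theta_N$ by $O(N^{-2})$. Lemma 2 in Appendix A and Theorem 2 complete the proof. ∎

### B. Many tones must be reassigned

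For a feasible allocation s, let $\pi_s(n)$ be a user with the largest power on tone n, with ties broken by a fixed rule. Let $M(s)$ count the tones with $\pi_s(n)\ne\pi^0(n)$.

**Theorem 4.** *In the setting of Theorem 1, fix a plan a of strength τ and a sequence $1\le m_N\le N^{1/(\tau+1)}$. Let $\mathcal E_{N,t}$ be the event that the instance is regular with plan a, and that some feasible s satisfies*

$$M(s)\le m_N,\qquad D_N^*-\min_ku_k(s)\le\frac1{tNm_N^{\tau-1}}.$$

*Then $\lim_{t\to\infty}\limsup_{N\to\infty}\Pr(\mathcal E_{N,t})=0$.*

**Proof.** As in the proof of Theorem 1(c), we may assume that all constants are bounded. On $\mathcal E_{N,t}$, Lemmas 2 and 3 in Appendix A show that $x_N$ is $(m,\epsilon)$-reachable with

$$m=Cm_N,\qquad \epsilon=C\big(t^{-1}m_N^{1-\tau}+N^{-1}\big).$$

By Proposition 2(b), such ω form a set of measure at most $C(1/t+N^{-2/(\tau+1)})$. Now apply Proposition 3. ∎

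Taking $m_N$ constant shows that any rule which reassigns a bounded number of tones loses order 1/N in probability. Rounding each band edge to the nearest tone is such a rule. If $\tau>1$, no allocation with $M(s)=o(N^{1/(\tau+1)})$ attains the order $N^{-\gamma}$. Conversely, Lemma 3 and Theorem 1 show that optimal allocations have $M(s)=O(N^{1/(\tau+1)})$ in probability.

## V. Discussions

For the channels studied here, the exponent of the duality gap depends only on the graph of the optimal band plan. The values of the noise spectra determine the plan, and otherwise leave the exponent unchanged. The number of band edges alone does not determine it, since a single poorly connected group of users limits the rate for everyone.

Our results are asymptotic for a fixed instance. The constants depend on K, on J and on the angles at which the functions $\phi_k$ cross. We have not estimated how large N must be for the exponent to become visible.

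We have also not treated active masks or weak interference. With weak interference, users who share a band can exchange rate continuously, which should change the relevant graph. Finally, Theorem 1(c) shows that $N^\gamma\Delta_N$ is tight, but leaves open whether it converges in distribution.

## Appendix A. Proof of Theorem 2

Fix a regular instance and its multipliers. Positive constants C, κ and δ depend only on the instance, and N is large. For an assignment π of tones to users, define

$$V_k(\pi)=\mu_kP_k+\frac1N\sum_{n:\,\pi(n)=k}\phi_k(n/N),\qquad \bar D_N=\mu^TP+\frac1N\sum_{n=1}^N\phi(n/N),$$

and let $Y(\pi)=V(\pi)-\bar D_N\lambda$.

**Lemma 1.** *Let $s\in\mathcal S$ and $f\in\Omega$. Put $\ell_k=\lambda_kR_k(s,f)-\mu_ks_k$ and $d=\phi(f)-\sum_k\ell_k$. Let i be a user with the largest power. Then $d\ge0$, $\ell_i\le\phi_i(f)$, and $\ell_k\le Cd$ for $k\ne i$.*

**Proof.** The bound $\ell_i\le\phi_i$ is immediate. So is the whole lemma if s has at most one nonzero entry. It remains to treat strong interference with $S=\sum_ks_k>0$. We may assume $\alpha\le1$.

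For interference I in a bounded range, the derivative of $\log(1+s_k/(\sigma_k+I))$ in I is at most $-\kappa s_k$. Lowering the interference to $(S-s_k)/2$ therefore gives

$$R_k+\kappa s_k(S-s_k)\le\log\Big(1+\frac{s_k}{\sigma_k+(S-s_k)/2}\Big)=\int_{(S-s_k)/2}^{(S+s_k)/2}\frac{dt}{\sigma_k+t}\le\frac{s_k}S\log\Big(1+\frac S{\sigma_k}\Big).$$

The last step holds because the mean of a convex function over a concentric subinterval of $[0,S]$ is at most its mean over $[0,S]$.

Multiply by $\lambda_k$, subtract $\mu_ks_k$ and sum over k. This gives

$$\sum_k\ell_k\le\sum_k\frac{s_k}S\phi_k-\kappa\sum_ks_k(S-s_k).$$

Hence $d\ge0$, and $d\ge\kappa s_kS$ for $k\ne i$, because then $s_k\le S/2$.

We also have $d\ge\min\phi-CS$, with $\min\phi>0$. Using this bound for small S and the previous one otherwise, we obtain $d\ge\kappa s_k$ for $k\ne i$. Finally, $\ell_k\le Cs_k$. ∎

**Lemma 2.** *If $z\in\mathbb Z^J$ and $m:=1+\|z-x_N\|\le\delta N$, then $s^z$ is feasible, and*

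$$Y(\pi^z)=\frac{A(z-x_N)}N+O\Big(\frac{m^2}{N^2}\Big),\qquad u_k(s^z)=\bar D_N+\frac{(A(z-x_N))_k}{\lambda_kN}+O\Big(\frac{m^2}{N^2}\Big).\tag{5}$$

*Moreover, $\bar D_N-CN^{-2}\le D_N^*\le\bar D_N$.*

**Proof.** On a neighborhood of $[f_j,f_{j+1}]$ in Ω, the function $\phi_{a_j}$ is positive and $C^2$. For small δ, the trapezoidal rule and Taylor's formula give

$$\frac1N\sum_{z_j<n\le z_{j+1}}\phi_{a_j}(n/N)=\int_{f_j}^{f_{j+1}}\phi\,df+\frac{c_{j+1}(z_{j+1}-Nf_{j+1}+\frac12)-c_j(z_j-Nf_j+\frac12)}N+O\Big(\frac{m^2}{N^2}\Big).$$

By (1) and (2), $\mu_kP_k+\int_{B_k}\phi_k=\lambda_kv$. Summing over the bands of each user yields

$$V(\pi^z)=v\lambda+\frac{A(z-N\mathbf f+\frac12\mathbf 1)}N+\frac{c_{J+1}\mathbf e_{a_J}-c_0\mathbf e_{a_0}}{2N}+O\Big(\frac{m^2}{N^2}\Big).$$

Take $z=z^0$ and add the coordinates. The columns of A sum to zero, so

$$\bar D_N=v+\frac{c_{J+1}-c_0}{2N}+O(N^{-2}).$$

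Subtracting $\bar D_N\lambda$ gives the first formula in (5).

On the tones of user k, the nominal power $w_k-\sigma_k$ stays in a compact subset of $(0,S_{\max})$. By (2), its total differs from $P_k$ by $O(m/N)$. Thus $t_k=1+O(m/N)$, and $s^z$ is feasible for small δ.

The nominal power is an interior maximizer of $\lambda_k\log(1+s/\sigma_k)-\mu_ks$. Scaling it by $t_k$ lowers this expression by $O(m^2/N^2)$. Since the budget is met exactly, $\lambda_ku_k(s^z)=V_k(\pi^z)+O(m^2/N^2)$. This proves the second formula.

Lemma 1 gives $D_N^*\le\bar D_N$. For the lower bound, write $x_N$ as a convex combination of the vertices z of a unit lattice cube containing it. By (5), the same combination of the rates $u_k(s^z)$ is at least $\bar D_N-CN^{-2}$ for every k. At any multipliers $(\tilde\lambda,\tilde\mu)$, the dual objective is at least $\sum_k\tilde\lambda_ku_k(s^z)$ for each vertex z. Averaging gives $D_N^*\ge\bar D_N-CN^{-2}$. ∎

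**Lemma 3.** *Let s be feasible, and put $\theta=\bar D_N-\min_ku_k(s)$. Then $M(s)\le C(1+N\sqrt\theta)$, and some $z\in\mathbb Z^J$ satisfies*

$$\|z-x_N\|\le C(1+M(s)),\qquad\|A(z-x_N)\|\le C(N\theta+1/N).$$

**Proof.** Write $\pi=\pi_s$, and apply Lemma 1 on each tone n to obtain $d_n$. The budget constraints give

$$\frac1N\sum_nd_n\le\bar D_N-\sum_k\lambda_ku_k(s)\le\theta.$$

Together with Lemma 1, they also give $\lambda_ku_k(s)\le V_k(\pi)+C\theta$. Therefore $Y_k(\pi)\ge-C\theta$ for every k. On the other hand,

$$-\sum_kY_k(\pi)=E:=\frac1N\sum_n(\phi-\phi_{\pi(n)})(n/N)\ge0.$$

It follows that $E\le C\theta$ and $\|Y(\pi)\|\le C\theta$.

By regularity and compactness, there is $\rho>0$ such that every tone with $\pi(n)\ne\pi^0(n)$ is of one of two types.

- *Near:* for some $1\le j\le J$, we have $|n/N-f_j|\le\rho$ and $\{\pi(n),\pi^0(n)\}=\{a_{j-1},a_j\}$. The tone contributes at least $\kappa|n/N-f_j|/N$ to E. Reassigning it changes V by $\pm A_j/N+O(|n/N-f_j|/N)$.
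- *Far:* the tone contributes at least $\kappa/N$ to E. Reassigning it changes V by $O(1/N)$.

In both cases, the error in the change of V is at most a constant times the contribution to E. Hence

$$Y(\pi)-Y(\pi^0)=Ay/N+O(E)$$

for an integer vector y with $\|y\|\le M(s)$. Put $z=z^0+y$. Since $z^0-x_N$ is bounded, (5) applied to $z^0$ gives both bounds on z.

Finally, for any $r>0$, at most $2J(r+1)$ tones lie within $r/N$ of a band edge. Every other reassigned tone contributes at least $\kappa r/N^2$ to E. Thus

$$M(s)\le2J(r+1)+\frac{N^2E}{\kappa r}.$$

Take $r=1+N\sqrt E$. ∎

**Proof of Theorem 2.** Since $\Lambda_N=O(1/N)$, a minimizer z of $\Theta_N$ satisfies $\|z-x_N\|=O(\sqrt N)$. Lemma 2 gives

$$\Delta_N\le\bar D_N-\min_ku_k(s^z)\le C(\Lambda_N+N^{-2}).$$

Conversely, for an optimal s, Lemma 2 gives $\theta\le\Delta_N+CN^{-2}$. Lemma 3 then gives $\Lambda_N\le C(\theta+N^{-2})$. ∎

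## Appendix B. Proof of Proposition 2

Constants depend only on the plan and on L. For $\zeta\in\mathbb R^K$, write $\nabla_j\zeta=\zeta_{a_{j-1}}-\zeta_{a_j}$, so that $(A^T\zeta)_j=c_j\nabla_j\zeta$.

**Part (a).** We may assume that $\epsilon m^{\tau-1}\ge1$ and that m exceeds a large constant. Otherwise the claim follows by enlarging C.

We use Banaszczyk's transference theorem [17]. It states that, for a full-rank lattice in a J-dimensional Euclidean space, the covering radius times the length of the shortest nonzero dual vector is at most $J/2$. Apply it to $\mathbb Z^J$ with squared norm $\|x\|^2/m^2+\|Ax\|^2/\epsilon^2$. The squared dual norm of q is

$$\min_\zeta\big\{m^2\|q-A^T\zeta\|^2+\epsilon^2\|\zeta\|^2\big\}.$$

Call c bad if some x is not $(m,\epsilon)$-reachable. For bad c the covering radius exceeds 1. So there are $q\in\mathbb Z^J\setminus\{0\}$ and $\zeta\in\mathbb R^K$ with

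$$\|\zeta\|_\infty\le C/\epsilon,\qquad|q_j-c_j\nabla_j\zeta|\le C/m\quad\text{for all }j.\tag{6}$$

Let Π be the partition into connected components formed by the edges with $q_j=0$, and put $p=|\Pi|$. By (6), ζ varies by at most $C/m$ within each class. After enlarging C, we may take ζ to be constant on each class and zero on the first class. We regard such vectors as points of $\mathbb R^{p-1}$.

Since $q\ne0$ and m is large, we have $p\ge2$. Since $\epsilon\le m$, the bounds (6) also hold, with a larger C, for every $\zeta'\in\mathbb R^{p-1}$ with $\|\zeta'-\zeta\|_\infty\le1/m$. Each edge j joining different classes has $q_j\ne0$. For all these edges and all these $\zeta'$,

$$|\nabla_j\zeta'|\ge\frac1{2L},\qquad\operatorname{dist}(c_j\nabla_j\zeta',\mathbb Z)\le\frac Cm.\tag{7}$$

Let $W_\Pi$ be the set of pairs $(c,\zeta')$ with $c\in[1/L,L]^J$ and $\|\zeta'\|_\infty\le C/\epsilon$ that satisfy (7) on all edges joining different classes.

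If $|b|\ge1/(2L)$, the set of $c_j\in[1/L,L]$ with $\operatorname{dist}(c_jb,\mathbb Z)\le C/m$ has length at most

$$(L|b|+2)\,\frac{2C}{m|b|}=O(1/m).$$

Integrating first in c therefore gives

$$\operatorname{vol}W_\Pi\le C\epsilon^{-(p-1)}m^{-e(\Pi)}.$$

Every bad c has, for some Π, a section of $W_\Pi$ of volume at least $m^{-(p-1)}$. Since $e(\Pi)\ge\tau(p-1)$, the measure of the bad set is at most

$$C\sum_{|\Pi|\ge2}\epsilon^{-(|\Pi|-1)}m^{|\Pi|-1-e(\Pi)}\le C\sum_{|\Pi|\ge2}(\epsilon m^{\tau-1})^{-(|\Pi|-1)}\le\frac C{\epsilon m^{\tau-1}}.$$

**Part (b).** Choose Π with $p\ge2$ classes and $e=e(\Pi)=\tau(p-1)$. Add the rows of A within each class. The only columns that survive are those of the e edges between classes. They form a weighted incidence matrix $A_\Pi$ of the contracted graph.

If x is reachable, then its coordinates on these edges are congruent modulo $\mathbb Z^e$ to a point of

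$$T=\{y\in\mathbb R^e:\ \|y\|_\infty\le m,\ \|A_\Pi y\|\le\sqrt K\epsilon\}.$$

Choose a spanning tree of the contracted graph. After one row is deleted, the corresponding columns of $A_\Pi$ have determinant $\pm\prod_{j\in\text{tree}}c_j$. Once the other $e-p+1$ coordinates are fixed, the tree coordinates therefore lie in a set of volume at most $C\epsilon^{p-1}$. Thus

$$\operatorname{vol}T\le Cm^{e-p+1}\epsilon^{p-1}=C(\epsilon m^{\tau-1})^{p-1}.$$

Reduction modulo $\mathbb Z^e$ does not increase measure. This proves the claim when $\epsilon m^{\tau-1}\le1$, and otherwise the claim is trivial. ∎

## Appendix C. Proof of Proposition 3

We use a standard parametric transversality argument. Let $\mathcal X=C^2(\Omega;\mathbb R^K)$. The events below are analytic sets, so they are measurable after completing the probability space.

**Lemma 4.** *Let F be a $C^1$ map from an open subset of $\mathcal X\times\mathbb R^d$ to $\mathbb R^{d'}$, whose derivative in the first argument is everywhere onto. Let $Z\subset\mathbb R^d$ be Borel. Suppose that $d<d'$, or that $d=d'$ and Z is Lebesgue null. Then, almost surely, $F(h,y)=0$ has no solution $y\in Z$.*

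**Proof.** The $\psi_i$ span a dense subspace. So at each zero of F there is a set I of $d'$ indices such that the derivative in the directions $\psi_i$, $i\in I$, is invertible.

Fix I, and condition on all $\xi_i$ with $i\notin I$. By the implicit function theorem, the zeros at which this derivative is invertible lie on countably many $C^1$ graphs $\xi_I=\chi(y)$. Under either hypothesis, each such χ maps Z into a null subset of $\mathbb R^{d'}$. The conditional law of $\xi_I$ has a density, and there are countably many sets I. ∎

Apply the lemma with $d=0$ and $F=h_k(1)-h_k(0)$. It shows that $\sigma_k$ is almost surely nonconstant. By analyticity, it is then nonconstant on every interval.

Below, $\phi_k$ is expressed by (1) in terms of $(\lambda_k,w_k,h_k)$. We evaluate it only where $\sigma_k<w_k$. This is an open condition, and under it $\Psi'>0$. All evaluation maps used below are $C^1$, because $h\in C^2$.

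*Finitely many ties.* Suppose that an admissible instance has infinitely many ties for the maximum. Then two functions $\phi_k$ and $\phi_i$ agree on a sequence accumulating at a point where both are positive. By analyticity, they agree on an interval, and hence at five distinct rational points.

For fixed points, these are five equations in the four unknowns $\lambda_k,w_k,\lambda_i,w_i$. Their derivative in h is onto, because the five values of $h_k$ can be varied independently. By Lemma 4, this event has probability zero.

So almost surely on $\mathcal A$ there are finitely many ties. Merging adjacent intervals that have the same winner gives a sequence a, containing every user, for which (2) holds.

*The square system.* Fix a. Take as unknowns

$$y=(\lambda,w,v,\mathbf f,c_0,\dots,c_{J+1}),$$

with λ in the open simplex and $0<f_1<\dots<f_J<1$. There are $2K+2J+2$ unknowns. They satisfy the same number of equations, namely (2) and

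$$\phi_{a_j}(f_j)=c_j,\qquad\phi_{a_j}(f_{j+1})=c_{j+1},\qquad j=0,\dots,J.\tag{8}$$

We restrict to the open set on which each $\sigma_k$ is nonconstant on $B_k$. Up to nonzero factors, the derivatives of the equations in a direction $\dot h$ are

$$\int_{B_k}\sigma_k\dot h_k,\qquad\int_{B_k}\dot h_k,\qquad\dot h_{a_j}(f_j),\qquad\dot h_{a_j}(f_{j+1}).\tag{9}$$

The point evaluations are distinct, because $a_{j-1}\ne a_j$.

The functionals (9) are linearly independent. They remain so after we add finitely many further distinct evaluations of components of $\dot h$ or $\dot h'$. To see this, test a vanishing linear combination on functions supported away from the evaluation points. Since $\sigma_k$ is nonconstant on $B_k$, the coefficients of the integrals vanish. Hermite interpolation shows that the other coefficients vanish too.

Lemma 4 now shows that y almost surely avoids any prescribed null set. The same holds for its projection ω, which proves absolute continuity.

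*Regularity.* An admissible instance with finitely many ties can fail to be regular in only three ways.

1) An additional user k attains the maximum at some $f_j$, where $0\le j\le J+1$. This adds the equation $\phi_k(f_j)=c_j$. Its derivative involves the new functional $\dot h_k(f_j)$.

2) The two winners have equal slopes at some $f_j$, where $1\le j\le J$. This adds one equation. Its derivative involves the new functional $\dot h_{a_j}'(f_j)$ with a nonzero coefficient.

3) A user $k\ne a_j$ attains the maximum at a point $t\in(f_j,f_{j+1})$. Then $\phi_{a_j}-\phi_k$ has a local minimum equal to zero at t. This adds the unknown t and the two equations $\phi_k(t)=\phi_{a_j}(t)$ and $\phi_k'(t)=\phi_{a_j}'(t)$. Their derivatives involve the new functionals $\dot h_k(t)$ and $\dot h_k'(t)$ through an invertible triangular matrix.

In each case the enlarged system has more equations than unknowns, and its derivative in h is onto. By Lemma 4, it almost surely has no solution. There are countably many such systems. ∎

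## Appendix D. Proof of Proposition 1

**Part (a).** The function $\mathcal D$ is lower semicontinuous and at least $\mu^TP$. It therefore attains its minimum v. We have $v>0$, because $\mathcal D$ is infinite when $\mu=0$.

If $\lambda_k>0$, finiteness forces $\mu_k>0$. Lowering $\mu_k$ by ε changes $\mathcal D$ by at most $\epsilon[(w_k-\min\sigma_k)_+-P_k]+o(\epsilon)$. Hence $w_k\ge P_k+\min\sigma_k>\max\sigma_k$, and so $\phi>0$ on Ω.

Suppose that $\lambda_i=0$ for some i. Then $\mu_i=0$ by minimality. Replace this pair by $(\epsilon,\epsilon/W)$, where $W>P_i/v$. For small ε, the function φ is unchanged. Dividing all multipliers by $1+\epsilon$ gives the value $(v+\epsilon P_i/W)/(1+\epsilon)<v$, a contradiction.

Finally, the water levels do not depend on $S_{\max}$, so the mask condition holds once $S_{\max}$ is large.

**Part (b).** Let $(\tilde\lambda,\tilde\mu)$ be another minimizer. By (2),

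$$v=\mathcal D(\tilde\lambda,\tilde\mu)\ge\tilde\mu^TP+\sum_k\int_{B_k}\Big[\tilde\lambda_k\log\frac{w_k}{\sigma_k}-\tilde\mu_k(w_k-\sigma_k)\Big]df=v.$$

Equality has two consequences on $B_k$. First, the positive power $w_k-\sigma_k$ attains the supremum defining $\tilde\phi_k$. Hence $(\tilde\lambda_k,\tilde\mu_k)=t_k(\lambda_k,\mu_k)$ and $\tilde\phi_k=t_k\phi_k$ for some $t_k\ge0$. Second, $\tilde\phi_k=\tilde\phi$. At $f_j$ this gives $t_{a_{j-1}}=t_{a_j}$. Since G is connected and $\sum_k\tilde\lambda_k=1$, every $t_k$ equals 1.

**Part (c).** Choose band edges and smooth positive functions $b_1,\dots,b_K$ that satisfy the three regularity conditions for a, with $b_k$ in place of $\phi_k$. Add nonnegative bumps to each $b_k$ in the interior of $B_k$, so that the integrals $\int_{B_k}b_k$ become equal. Set

$$\sigma_k=e^{-b_k},\qquad\lambda_k=\mu_k=1/K,\qquad P_k=\int_{B_k}(1-\sigma_k)\,df,\qquad S_{\max}=1.$$

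Then $\phi_k=\Psi(b_k)/K$ and (2) holds. So these multipliers minimize $\mathcal D$, and the instance is regular with plan a.

The minimizer is unique by (b). Near it, $\mathcal D$ is convex in the multipliers and jointly continuous in the multipliers and σ. Nearby spectra therefore have nearby minimizers, and the corresponding functions $\phi_k$ are close in $C^1$. Admissibility and the three regularity conditions persist, with the same plan. ∎
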